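\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\newenvironment{proof}{\paradot{Proof}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\vspace{1.3ex}}
\def\eps{\varepsilon}
\def\S{{\cal S}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\t{\theta}
\def\Cost{\mbox{\sl Cost}}
\def\ICost{\mbox{\sl ICost}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
A Short Consistency Proof\\ for Feature Markov Processes
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit the theorem of Hutter and Sunehag that penalized
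likelihood, applied to finitely many finite state machines of bounded
memory, eventually selects only machines whose limiting model has the
smallest cross-entropy. The original proof rests on a uniform limit
theorem for hidden Markov likelihoods. We give a short proof that
needs only the ergodic theorem for finite Markov chains. It allows
zero probabilities, periodic sources and classes without a correct
model. Bounded memory turns out to be unnecessary, and side
information requires no further argument.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:Intro}

A forecaster who compresses the past into one of finitely many states
has to decide which compression to use. One way to decide, proposed in
\cite{Hut09}, is to fit a Hidden Markov Model (HMM) to each candidate
by counting, and to keep the candidate that gives the data the
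shortest penalized code. The main result of Hutter and Sunehag
\cite[Theorem 26]{HutSun10} says that this rule is consistent when the
candidates and the source are finite state machines of bounded memory.

The difficulty is that the fitted parameters change with the sample
size. In \cite{HutSun10}, the only earlier proof known to us, this is
handled by quoting that normalized HMM log-likelihoods converge
uniformly in the parameters. The standard results of that kind
\cite{BauPet66}, \cite[Chapter 12]{CapMouRyd05} are proved by showing
that the filter forgets exponentially fast and constructing a
predictor from the infinite past. They assume positive transition
probabilities, and the extension of the method in \cite{DouMou12}
assumes positive emission probabilities. Parameters fitted to a finite
state machine typically have zeros of both kinds. For a fixed
parameter one can use the Furstenberg--Kesten theorem or Kingman's
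subadditive ergodic theorem instead \cite{Pet69,Ler92}.

Our proof uses none of these results. It follows the code length along
one convergent sequence of parameters and makes two observations.
\begin{enumerate}
\item Eventually no parameter is below $e^{-\eps}$ times its limit.
This bounds the code length from above.
\item Most of the data can be covered by words from a finite list that
are expensive under the limit, and a finite list stays expensive under
nearby parameters. This bounds the code length from below.
\end{enumerate}
The covering is borrowed from the proofs of ergodic theorems by
Katznelson and Weiss \cite{KatWei82} and Steele \cite{Ste89}.
Submultiplicative bounds on HMM likelihoods are used in
\cite{Ler92,DMOvH11}, and monotonicity is combined with semicontinuity
for products of nonnegative matrices in, e.g., \cite{Mie14}. Our
contribution is to carry out the covering directly at the moving
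parameters. One argument then shows both that the cross-entropy exists
and that the fitted models attain it.

Section \ref{sec:Prelim} fixes the notation and states the textbook
facts that we use. Section \ref{sec:HtoS} turns the two observations
into a lemma, Section \ref{sec:FSM} shows that finite state machines
generate convergent parameters, and Section \ref{sec:Main} deduces the
theorem. There we also prove the background facts about cross-entropy
that are quoted in \cite{HutSun10} to interpret it. Section
\ref{sec:Side} adds side information and Section \ref{sec:Conc}
concludes.

\section{Preliminaries}\label{sec:Prelim}

Throughout, $\Y$ is a finite alphabet, $y_{1:n}=y_1\ldots y_n$, and
$|w|$ is the length of a word $w$.

\paradot{Random Sequences}
The only limit theorem for random sequences that we quote is the
following, see e.g.\ \cite[Chapters 5 and 6]{Dur19}. It does not
require aperiodicity.

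\begin{theorem}[finite Markov chains]\label{thm:mc}
1. A finite Markov chain almost surely enters a closed irreducible
class $C$. This class has a unique stationary vector, which is
positive on $C$, and the frequency of every finite string of states
converges almost surely to its probability under the stationary chain
on $C$.
\\ 2. A function of the path of a stationary irreducible finite chain
that is almost surely invariant under the time shift is almost surely
constant.
\end{theorem}

\begin{definition}[source]\label{def:source}
A source is a sequence $y_t=f(z_t)\in\Y$, where $z_t$ is an
irreducible finite Markov chain.
\end{definition}

Since the stationary vector is positive, whatever holds almost surely
for the stationary chain holds almost surely from every initial state.
We therefore take $z_t$ to be stationary and write $P$ for its law.
Each word $w$ then almost surely has frequency
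$P(w):=P(y_{1:|w|}=w)$.

\paradot{Hidden Markov Models}
HMM parameters $\t=(T,E)$ on a finite state set $\S$ consist of a
stochastic transition matrix $T$ and a stochastic emission matrix $E$.
For a word $w$ of length $n$, let
\[
  Pr(w|s,\t):=\sum_{u_1,\ldots,u_n\in\S}\ \prod_{t=1}^n T_{u_{t-1},u_t}E_{u_t,w_t}
  \qquad\mbox{with } u_0=s,
\]
and let $Pr(w|\t):=\sum_s\nu_s Pr(w|s,\t)$. The starting vector $\nu$
is left unspecified in \cite{HutSun10}. We fix any $\nu$ with positive
entries, and discuss other choices at the end of Section
\ref{sec:Main}.

It is convenient to work with the code length from the best initial
state,
\[
  \ell_\t(w):=-\log\max_s Pr(w|s,\t)\ \in[0,\infty].
\]
With $\gamma:=-\log\min_s\nu_s$ we have
\begin{equation}\label{eq:close}
  \ell_\t(w)\ \le\ -\log Pr(w|\t)\ \le\ \ell_\t(w)+\gamma,
\end{equation}
and conditioning on the hidden state reached after $v$ gives
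\begin{equation}\label{eq:super}
  \ell_\t(vw)\ \ge\ \ell_\t(v)+\ell_\t(w).
\end{equation}

\begin{definition}[cross-entropy]\label{def:H}
$H(\t):=\limsup_{n\to\infty}\frac1n\ell_\t(y_{1:n})\in[0,\infty]$.
\end{definition}

By (\ref{eq:super}), deleting $y_1$ cannot increase this upper limit,
and by stationarity it does not change its distribution. So the upper
limit is almost surely shift invariant, hence almost surely constant
by Theorem \ref{thm:mc}. From now on $H(\t)$ denotes this constant.
Lemma \ref{lem:moving} shows in particular that it is the almost sure
limit of $-\frac1n\log Pr(y_{1:n}|\t)$, so it is the cross-entropy of
\cite{HutSun10}, with the source omitted from the notation.

\section{Maps And Their Code Lengths}\label{sec:HtoS}

We recall the selection criterion of \cite{HutSun10}. A map
$\Phi:\Y^*\to\S$ into a finite set turns the data into states
$s_t=\Phi(y_{1:t})$.

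\begin{definition}[generated parameters and Cost]\label{def:cost}
The parameters $\hat\t_n=(T(n),E(n))$ generated by $\Phi$ are
\[
  T_{s,s'}(n):=\frac{\#\{t\le n: s_t=s,\ s_{t+1}=s'\}}{\#\{t\le n: s_t=s\}},\quad
  E_{s,y}(n):=\frac{\#\{t\le n: s_t=s,\ y_t=y\}}{\#\{t\le n: s_t=s\}},
\]
where an unvisited state is given, say, uniform rows. The cost of
$\Phi$ is
\[
  \Cost_n(\Phi):=-\log Pr(y_{1:n}|\hat\t_n)+pen(n,|\S|),
\]
where $pen(n,S)/n\to0$ for every $S$.
\end{definition}

\paradot{Converging Parameters}
The next lemma is the core of the proof. Its null set does not depend
on the sequence of parameters, which may therefore be chosen after
seeing the data.

\begin{lemma}[code length along converging parameters]\label{lem:moving}
Fix $\t$. Almost surely, every sequence of parameters $\t(n)\to\t$
satisfies
\[
  -\frac1n\log Pr(y_{1:n}|\t(n))\ \to\ H(\t).
\]
\end{lemma}

\begin{proof}
Fix a realization in which the upper limit in Definition \ref{def:H}
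equals $H(\t)$ and every word $w$ has frequency $P(w)$. By
(\ref{eq:close}) it is enough to consider
$L_n:=\ell_{\t(n)}(y_{1:n})$.

\emph{Upper bound.} Let $\eps>0$. For large $n$, every entry of
$\t(n)$ is at least $e^{-\eps}$ times the corresponding entry of $\t$,
trivially so if the latter is zero. The likelihood is a sum of
products of $2n$ entries, so $L_n\le\ell_\t(y_{1:n})+2\eps n$. Hence
$\limsup L_n/n\le H(\t)$.

\emph{Lower bound.} We may assume $H(\t)>0$. Let $0<c<H(\t)$ and
\[
  W_m:=\{w:\ 1\le|w|\le m,\ \ \ell_\t(w)>c|w|\}.
\]
Mark a position $t$ if a word of $W_m$ starts there. This depends only
on $y_{t:t+m-1}$, so the marked positions have frequency
$p_m:=P(\mbox{position 1 is marked})$. Since $c<H(\t)$, almost surely
some prefix of $y$ belongs to some $W_m$, so $p_m\to1$ as
$m\to\infty$.

Fix $m$. As $W_m$ is finite and $\max_s Pr(w|s,\cdot)$ is continuous,
for large $n$ we have $\ell_{\t(n)}(w)>c|w|$ for all $w\in W_m$. Now
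read $y_{1:n}$ from left to right. At a marked position $t\le n-m$,
cut out a word of $W_m$ that starts there and resume after it. At any
other position, skip one symbol. The words cut out are disjoint and
cover all marked positions up to $n-m$. By (\ref{eq:super}) and
$\ell_{\t(n)}\ge0$,
\[
  L_n\ \ge\ c\cdot\#\{t\le n-m:\ t\mbox{ is marked}\}.
\]
Thus $\liminf L_n/n\ge c\,p_m$. Let $m\to\infty$ and then
$c\uparrow H(\t)$.
\end{proof}

\section{Maps Given By Finite State Machines (FSMs)}\label{sec:FSM}

A map is based on an FSM if $s_t=\psi(s_{t-1},y_t)$ for some function
$\psi$ and initial state $s_0$. It has bounded memory if a fixed
number of the latest symbols determine $s_t$, a property that we will
not need.

To sample from an FSM with states $q_t$ is to draw each $y_t$ from a
distribution $p(\cdot|q_{t-1})$ and then update the state. The
sampling is called ergodic if the chain $q_t$ is irreducible. In that
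case $z_t:=(q_{t-1},y_t)$ is an irreducible chain on the pairs $(q,y)$
with $p(y|q)>0$, so $y_t$ is a source in the sense of Definition
\ref{def:source}.

\begin{lemma}[FSMs generate converging parameters]\label{lem:fsm}
For any source and any map based on an FSM, $\hat\t_n$ almost surely
converges to an element of a fixed countable set.
\end{lemma}

\begin{proof}
The pair $(z_t,s_t)$ is a finite Markov chain. Let $C$ be the closed
irreducible class that it enters. If $s$ is the second component of an
element of $C$, then by Theorem \ref{thm:mc} the counts defining row
$s$, divided by $n$, have limits that depend only on $C$, and the
limit of the denominator is positive. Any other $s$ is visited
finitely often, so its rows are eventually constant and rational.
Since there are finitely many classes, only countably many limits are
possible.
\end{proof}

\section{The Main Result For Sequence Prediction}\label{sec:Main}

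The two lemmas give Theorem 26 of \cite{HutSun10} without its memory
assumptions.

\begin{theorem}[consistency of Cost]\label{thm:main}
Let $\Phi_0,\ldots,\Phi_k$ be maps based on FSMs. Let $y_t$ be sampled
ergodically from an FSM or, more generally, be any source. Then almost
surely the parameters generated by each $\Phi_i$ have a limit $\t_i$,
and there is $N<\infty$ such that for all $n\ge N$, every $\Phi_i$
that minimizes $\Cost_n$ has optimal limiting parameters:
\[
  H(\t_i)=\min_{0\le j\le k}H(\t_j).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fsm} the limits $\t_i$ exist and lie in a fixed
countable set. Almost surely, Lemma \ref{lem:moving} holds for all
members of this set at once. Since the penalty is $o(n)$, we get
$\frac1n\Cost_n(\Phi_i)\to H(\t_i)$ for every $i$. So
$H(\t_i)>H(\t_j)$ implies $\Cost_n(\Phi_i)>\Cost_n(\Phi_j)$ for all
large $n$, and there are only finitely many pairs $(i,j)$.
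\end{proof}

In \cite{HutSun10} the optimal parameters are named $\t_0$. If the
optimum is unique, the selected limit is $\t_0$ itself. Otherwise it
is one of the tied optima, as in Proposition 12 and Theorem 15 there.
This completes the consistency proof.

\paradot{Recovering the true model}
The theorem is meant to imply that a correct model is found whenever
the class offers one. For this, \cite{HutSun10} quotes that only the
truth minimizes cross-entropy. We prove this for our limits, zero
entries included, along with the finiteness of $H$ and its formula as
a limit of expectations. Let
\[
  b_m:=-\sum_{|w|=m}P(w)\log P(w),\qquad h:=\lim_m b_m/m=\inf_m b_m/m
\]
be the block entropies and the entropy rate of the source. Such sums
run over words with $P(w)>0$.

\begin{proposition}[meaning of optimality]\label{prop:truth}
Almost surely, each limit $\t=(T,E)$ in Theorem \ref{thm:main} has the
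following properties.
\\ 1. $H(\t)=\lim_m-\frac1m\sum_{|w|=m}P(w)\log Pr(w|\t)<\infty$.
\\ 2. $T$ has only one closed irreducible class, so $\t$ has a unique
stationary output distribution $P_\t$.
\\ 3. $H(\t)\ge h$, with equality if and only if $P_\t(w)=P(w)$ for
all words $w$.
\\ Hence, if some $\t_j$ defines the true distribution, then so does
the limit of every map selected at a time $n\ge N$.
\end{proposition}

The frequency test in part 3 is taken from \cite{DMOvH11}. In place of
the large deviation estimate used there, we bound a relative entropy
by a constant, as in the uniqueness proof for equilibrium states in
\cite{Bow75}.

\begin{proof}
1. Once $(z_t,s_t)$ has entered $C$, every transition and emission
that occurs has positive frequency, and so a positive entry in $\t$.
Every word with $P(w)>0$ occurs after that time. The states along such
an occurrence show that $\ell_\t(w)\le2|w|\log(1/\delta)$, where
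$\delta$ is the smallest positive entry of $\t$. With $\t$ held fixed,
Lemma \ref{lem:moving} and bounded convergence now show that
$a_m:=\sum_{|w|=m}P(w)\ell_\t(w)$ satisfies $a_m/m\to H(\t)<\infty$.
The claim follows from (\ref{eq:close}).

2. The observed path inside $C$ shows that the states visited
infinitely often communicate under $T$. Any other visited state leads
to them along the observed path, because each observed transition out
of a finitely visited state has a positive entry. Unvisited states
lead to them in one step.

3. By (\ref{eq:super}) and stationarity, $a_m$ is superadditive, so
$a_m\le mH(\t)$. By (\ref{eq:close}), the relative entropy on words of
length $m$ satisfies
\begin{equation}\label{eq:kl}
  0\le D_m:=\sum_{|w|=m}P(w)\log\frac{P(w)}{Pr(w|\t)}
  \le a_m+\gamma-b_m\le m(H(\t)-h)+\gamma.
\end{equation}
Thus $H(\t)\ge h$. If $P_\t$ and $P$ agree on all words, then
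$P(w)\le\max_sPr(w|s,\t)$, so $a_m\le b_m$ and $H(\t)=h$.

Suppose instead that $P_\t(v)\ne P(v)$ for some word $v$. Let $A_m$ be
the set of words of length $m$ in which the frequency of $v$ is closer
to $P(v)$ than to $P_\t(v)$. Then $P(A_m)\to1$. Also
$Pr(A_m|\t)\to0$, by part 2 and Theorem \ref{thm:mc} applied to the
chain of states and outputs of $\t$. The log-sum inequality gives
$D_m\ge-P(A_m)\log Pr(A_m|\t)-\log2\to\infty$, so (\ref{eq:kl}) forces
$H(\t)>h$.
\end{proof}

\paradot{Other starting vectors}
In \cite{HutSun10} the cross-entropy is taken to be independent of the
initial state. Whenever this is so, that is, whenever
$-\frac1n\log Pr(y_{1:n}|s,\t)$ has the same almost sure limit for all
$s$, positivity of $\nu$ can be dropped from Lemma \ref{lem:moving}
and Theorem \ref{thm:main}. Indeed, the common limit is then $H(\t)$,
the upper bound in the lemma applies to each $s$ separately, and the
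lower bound was proved for the best $s$. Without this independence,
some condition on $\nu$ is necessary.

\begin{example}[a vanishing transition]\label{ex:start}
The sequence $y=010\,010\,010\ldots$ is sampled ergodically from the
bounded-memory FSM that counts trailing zeros up to two. Let $\Phi$
record the last two symbols, with $s_0=01$. The transition $10\to01$
occurs exactly once, so its estimate is positive but tends to zero.
Then $Pr(y_{1:n}|s_0,\hat\t_n)$ is of order $1/n$, whereas the limit
$\t$ has $Pr(y_{1:2}|s_0,\t)=0$. If $\nu$ were concentrated on $s_0$,
then $\Cost$ would prefer $\Phi$ to the one-state map, although from
this start only the latter has a limit with finite cross-entropy.
\end{example}

\begin{remark}[one path versus all paths]
If one codes only along the observed state path, then
$-\frac1n\log\prod_{t\le n}E_{s_t,y_t}(n)T_{s_t,s_{t+1}}(n)$ is a
frequency-weighted sum of the entropies of the rows of $\hat\t_n$, and
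it converges by continuity. This familiar shortcut does not prove
Theorem \ref{thm:main}, even for bounded memory. When a state does not
determine the last symbol, exponentially many hidden paths can
contribute to $Pr(y_{1:n}|\hat\t_n)$.
\end{remark}

\section{Prediction With Side Information}\label{sec:Side}

Now let the machines read pairs $(x_t,y_t)$ from a finite set
$\X\times\Y$, while the fitted HMM still emits and codes only $y_t$.
The criterion of Definition \ref{def:cost} is then called $\ICost$. We
obtain Theorem 29 of \cite{HutSun10}, again without bounded memory.

\begin{theorem}[consistency of ICost]
If $(x_t,y_t)$ is a source, then Theorem \ref{thm:main} holds for
$\ICost$ and maps based on FSMs that read $(x_t,y_t)$.
\end{theorem}

\begin{proof}
The sequence $y_t$ is itself a source, so Lemma \ref{lem:moving}
applies. The pair $(z_t,s_t)$ is still a finite Markov chain that
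determines $y_t$, which is all that Lemma \ref{lem:fsm} uses. The two
lemmas combine as before.
\end{proof}

\section{Conclusions}\label{sec:Conc}

Consistency of feature Markov processes follows from two elementary
facts. Counting along a finite state machine gives convergent
parameters, and along convergent parameters the code length per symbol
tends to the cross-entropy of the limit. Uniform convergence, filter
stability and the reduction to suffix trees can all be left out. We
have not addressed countable classes of maps or the active case, which
are also discussed in \cite{HutSun10}.

\end{document}
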